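# Validation Study Design for Multiple Mismeasured Pollutants: A Dimension-Free Exponent and Its Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Estimating the effect of one pollutant in the presence of $p$ mismeasured co-pollutants often relies on a small external validation study. The guarantee of Xu et al. (2024) for double/debiased machine learning with regression calibration deteriorates quickly with $p$ when calibration is nonparametric. This paper asks how much can be gained by choosing the surrogate exposures of the $n$ validation subjects. We assume calibration and confounding functions of Hölder smoothness $s\ge1$, a sign condition at extreme surrogate values, bounded conditional second moments, and a known, bounded and strictly positive surrogate density in a main study of size $N\ge n$. A one-wave design that clusters validation subjects around main study participants attains the rate $n^{-1/2+1/(4s)}$ for every fixed $p$. When $N\asymp n$ and $p>4s$, no sequential design that is blind to outcomes has a faster rate. In that regime every design that ignores the main study, including random sampling, is polynomially slower. For $s=1$, we determine the minimax rates of both kinds of design for all $N\ge n$, up to logarithmic factors.

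# 1. Introduction

People are exposed to the constituents of fine particulate matter together, and large cohorts usually record only monitor readings of them. Personal exposure is expensive to measure. It is therefore collected in a small external validation study (EVS) and used to correct the analysis of the main study (MS).

This work is motivated by Xu et al. (2024), who studied 12 constituents in the Nurses' Health Study (NHS) using 10,110 MS participants and 117 validation person-months. They combined double/debiased machine learning (DML; Chernozhukov et al., 2018) with regression calibration. Their Theorem 1 bounds the error by $O_P(N^{-1/2}+\delta_n)$, where $\delta_n$ bounds the $L^2$ errors of the nuisance functions. With $p+1$ surrogates and smoothness $s$, the worst-case value of $\delta_n$ is at least of order $n^{-s/(2s+p+1)}$. Choosing the validation subjects, even sequentially, cannot improve this (Castro, Willett and Nowak, 2005). It does not follow that design is useless for estimating the health effect itself.

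Three lines of research are closest to this question. Methods for generated regressors give root-$n$ inference when the first stage converges fast enough (Mammen, Rothe and Schienle, 2016; Escanciano and Pérez-Izquierdo, 2026). Lower bounds for semiparametric functionals have been developed for random samples with observed confounders (Robins et al., 2009; Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025). Optimal two-phase and multiwave designs reduce the asymptotic variance of estimators that already converge at the root-$n$ rate (Tao, Zeng and Lin, 2020; Chen and Lumley, 2020; Cui, Yang and Zhang, 2026). We know of no earlier result that determines how validation design changes the convergence exponent for this effect.

In this paper, we show that design can remove $p$ from the exponent. Under the smoothness, sign, moment and known-density conditions of Assumption 1, a one-wave design attains $n^{-1/2+1/(4s)}$. For $N\asymp n$ and $p>4s$, this rate is optimal among designs that do not use outcomes, so none of them permits root-$n$ estimation. The gain comes from placing validation subjects near the surrogate values of MS participants. Adapting to earlier validation results does not improve the rate further.

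The paper is organized as follows. Section 2 develops the design and estimator, Section 3 gives lower bounds and treats larger main studies, and Section 4 evaluates the exponents in the NHS setting. Section 5 discusses limitations. Proofs are in the Supplementary Materials.

# 2. Methods

Let $d=p+1\ge2$. The true exposure is $X=(X_1,X_{-1})\in\mathbb R^d$, where $X_1$ is the pollutant of interest. Its surrogate $Z$ takes values in $\mathcal Z=[-1,1]^d$. A continuous error-free covariate can be included as a co-pollutant that equals its own surrogate. The MS consists of independent copies $(Y_i,Z_i)$, $i=1,\dots,N$, of the outcome and surrogate.

Write $F(z)=E(X\mid Z=z)=(l(z),h(z))$, with $l$ scalar. Following Eq. (1) and (8) of Xu et al. (2024) and their surrogacy assumption, we suppose that

$$E(Y\mid X,Z)=\beta X_1+g^*(X_{-1}),\qquad E\{g^*(X_{-1})\mid Z\}=g(h(Z)). \tag{1}$$

It follows that

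$$\mu(z):=E(Y\mid Z=z)=\beta\, l(z)+g(h(z)). \tag{2}$$

Section 2.1 defines the designs, Section 2.2 constructs the estimator, and Section 2.3 gives its rate.

### 2.1. Validation Study Designs

A design chooses at most $n$ points of $\mathcal Z$. At each chosen point $z$ it observes the true exposure of a new subject, drawn independently from the MS conditional law of $X$ given $Z=z$. This is the usual transportability assumption; Li et al. (2026) examine when it is plausible. Each choice may depend on earlier validation results and on randomization.

A design is *unlinked* if it uses no other information. It is *linked* if it may also use $Z_1,\dots,Z_N$. Neither kind uses the MS outcomes. A design has *one wave* if all choices precede all validation measurements. An EVS sampled at random, from any surrogate distribution on $\mathcal Z$, is an unlinked one-wave design.

### 2.2. Measurement Error Correction by Jacobian Weighting

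Fix a smooth function $\psi$ supported in $[-1/4,1/4]^d$, odd in $x_1$, with $\int x_1\psi(x)\,dx=1$.

*Lemma 1.* Let $Q=[-\rho,\rho]^d$ with $\rho>1/4$. Let $H:Q\to\mathbb R^d$ be Lipschitz, with $\pm H_k(z)>1/4$ whenever $z_k=\pm\rho$, for each $k$. Put $a_H=\psi(H)\det\nabla H$ on $Q$ and $a_H=0$ elsewhere. For every real $b$ and continuous $\varphi$,

$$\int a_H\{bH_1+\varphi(H_{-1})\}\,dz=b. \tag{3}$$

If $F$ meets these conditions, then $\beta=\int\mu\,a_F$. As with weighted average derivatives (Powell, Stock and Stoker, 1989), the effect is a weighted mean of the outcome. Here the weight at $z$ depends only on $F$ near $z$. It can thus be measured at a few participants without estimating $F$ elsewhere, and without estimating $g$.

Let $f$ be the density of $Z$, and let $L$ and $s$ be as in Assumption 1 below. Choose a smooth even kernel $K_0$ supported in $[-1/2,1/2]^d$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $K=2K_0-K_0*K_0$ be its twicing kernel (Newey, Hsieh and Robins, 2004). Put $\mathcal Z_0=[-1+1/(8L),\,1-1/(8L)]^d$.

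For $z\in\mathcal Z_0$ and a small radius $r$, a *batch* consists of $\lceil r^{-2s}\rceil$ validation subjects at the points $z-rU$, with independent $U$ uniform on $[-1,1]^d$. Collect $d+1$ independent batches. In one, average $2^dK(U)X$ to obtain a vector $\hat F$. In the $k$-th of the others, average $2^dr^{-1}X_k\nabla K(U)^T$ to obtain row $k$ of a matrix $\hat D$. Set

$$\hat a_r(z)=\psi(\hat F)\det\hat D,$$

and set $\hat a_r=0$ outside $\mathcal Z_0$.

We combine radii by multilevel Monte Carlo (Heinrich, 1998; Giles, 2008):

(1) Let $r_j=r_02^{-j}$ for a sufficiently small constant $r_0$. Let $J$ be the first index with $r_J\le n^{-1/(4s)}$.

(2) For $j=0,\dots,J$, put $m_j=\lfloor n2^{j-J}r_j^{2s}/\{4(d+1)\}\rfloor$. Compute $\hat a_{r_j}(Z_i)$ for $i\le m_j$, using independent batches.

(3) With $\hat a_{r_{-1}}=0$, report

$$\hat\beta=\sum_{j=0}^J\frac1{m_j}\sum_{i=1}^{m_j}\frac{Y_i\{\hat a_{r_j}(Z_i)-\hat a_{r_{j-1}}(Z_i)\}}{f(Z_i)}. \tag{4}$$

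The $m_j$ are nonincreasing, so every term is available. This linked design has one wave and uses at most $n$ subjects.

### 2.3. Statistical Properties of $\hat\beta$

Let $k=\lceil s\rceil-1$. The $C^s$ norm of a function is the maximum of the sup norms of its partial derivatives of orders $0,\dots,k$ and the $(s-k)$-Hölder constants of those of order $k$. Thus $s=1$ is the Lipschitz case.

*Assumption 1.* For fixed $s\ge1$, $L\ge2$ and $M\ge9$:

(a) Eq. (1) holds and $|\beta|\le L$.

(b) Each component of $F$ on $\mathcal Z$, and $g$ on $\mathbb R^p$, has $C^s$ norm at most $L$.

(c) For each $k$, $\pm F_k(z)\ge1/2$ whenever $z_k=\pm1$.

(d) $E(Y^2\mid Z=z)\le M$ and $E(X_k^2\mid Z=z)\le M$ for all $z$ and $k$.

(e) The density $f$ is fixed, known, and bounded away from zero and infinity on $\mathcal Z$.

Condition (c) says that an extreme reading for a pollutant predicts personal exposure in the same direction, whatever the other readings. It does not require $F$ to be invertible. Together with (b) and (e), it gives the nondegeneracy required in Assumption 1(d) of Xu et al. (2024). Indeed, Eq. (3) yields $1=\int a_F\{l-m(h)\}\le C\|l-m(h)\|_2$ for every continuous $m$, and by approximation for every square-integrable $m(h)$.

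Throughout, $c$ and $C$ are positive constants that may depend on $p,s,L,M,f$, and on $\varepsilon$ where it appears. We take $N\ge n\ge n_0$, with $n_0$ such a constant.

*Theorem 1.* Under Assumption 1, the estimator in Eq. (4) satisfies

$$\{E(\hat\beta-\beta)^2\}^{1/2}\le Cn^{-1/2+1/(4s)}.$$

The proof is in Supplementary Materials S2.

# 3. Lower Bounds and Minimax Rates

Define $R_L(n,N)$ as the infimum, over linked designs and all estimators, of the supremum of $E|\tilde\beta-\beta|$ over models satisfying Assumption 1. Define $R_U(n,N)$ in the same way for unlinked designs. Both infima include fully sequential designs.

### 3.1. General Smoothness

*Theorem 2.* Let $s\ge1$ and $\varepsilon>0$.

(i) If $n\le N\le n^{p/(4s)-\varepsilon}$, then $R_L(n,N)\asymp n^{-1/2+1/(4s)}$.

(ii) For all $N\ge n$, $R_U(n,N)\ge c\,(nN)^{-(2s-1)/(p+4s)}$.

Suppose that $N\asymp n$, as in Xu et al. (2024), and that $p>4s$. Then part (i) shows that Theorem 1 cannot be improved. Part (ii) shows that all unlinked designs are polynomially slower, with an exponent that tends to zero as $p$ grows.

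The lower bounds need no unusual outcome model. In the examples that prove them, all variables are bounded, $F$ is close to the identity, and $g^*$ is quadratic. The law of $X_{-1}$ given $Z$ depends only on $h(Z)$, so the second identity in Eq. (1) holds, with some $g$, for every choice of $g^*$.

We construct two priors with different values of $\beta$. Neither study alone can distinguish them, at any sample size. They differ only in how weak local features of one study agree with those of the other. Correlated local perturbations also underlie the bounds of Robins et al. (2009). To handle sequential designs, we make the two separate distributions match exactly, using a cyclic shift of the prior.

### 3.2. Larger Main Studies

In the Lipschitz case we can treat every $N\ge n$.

*Theorem 3.* Let $s=1$ and $\Delta=(nN)^{-1/(p+5)}$. Then

$$c(n^{-1/2}+\Delta)\le R_U(n,N)\le C(n^{-1/2}\log n+\Delta),$$

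$$c\big[n^{-1/2}+\min\{(n\log n)^{-1/4},\Delta\}\big]\le R_L(n,N)\le C\big[n^{-1/2}\log n+\min\{n^{-1/4},\Delta\}\big].$$

If $N\le n^{(p+1)/4-\varepsilon}$ for a fixed $\varepsilon>0$, then $R_L(n,N)\asymp n^{-1/4}$. One-wave designs attain all the upper bounds.

Up to logarithms, there are three regimes. Below $N=n^{(p+1)/4}$, linking is essential and a larger MS does not improve the linked rate. Between $n^{(p+1)/4}$ and $n^{(p+3)/2}$, both rates equal $\Delta$. Beyond $n^{(p+3)/2}$, both are parametric. Sequential sampling gains at most a logarithmic factor in any regime. The proofs of Theorems 2 and 3 are in Supplementary Materials S3 and S4.

# 4. Implications for the NHS Study

Table 1 evaluates the exponents for 12 constituents, ignoring covariates. It concerns the general calibration model under which Xu et al. (2024) state their theorem. A correctly specified parametric model can give faster rates.

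**Table 1.** Exponent $e$ in the error $n^{-e}$ when $p=11$ and $N\asymp n$.

| | $s=1$ | $s=2$ |
|---|---|---|
| Guarantee through $\delta_n$, under any design | at most 1/14 | at most 1/8 |
| Best unlinked design and estimator | exactly 1/8 | at most 6/19 |
| Best linked design and estimator | exactly 1/4 | exactly 3/8 |

For $s=1$, linking doubles the best unlinked exponent. To reach $n^{-1/4}$ without linking would require an MS of order $n^3$. To reach the parametric exponent would require one of order $n^7$, with or without linking.

# 5. Discussion

We have shown that estimating the calibration function and estimating a pollutant's effect respond differently to validation design. Design cannot improve the worst-case rate for the former. Under Assumption 1, it removes the number of pollutants from the exponent for the latter. When $N\asymp n$ and $p>4s$, the remaining loss of $n^{1/(4s)}$ relative to the parametric rate is unavoidable for designs that do not use outcomes.

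These results have limitations. Recruiting at specified surrogate values and knowing $f$ both presuppose abundant surrogate data, so the burden of dimension moves to inexpensive measurements. The constants in our upper bounds grow at least exponentially with $p$, and we make no claim about performance at $n=117$. Our model restricts the outcome through its conditional moments, and the lower bounds use heteroscedastic errors.

Several questions remain open. For $s>1$, we have not matched the bound in Theorem 2(ii) or found the linked rate outside the range in Theorem 2(i). We have not determined the exact rate for a randomly sampled EVS, or the logarithmic factors in Theorem 3. Outcome-dependent validation also deserves study.

# Supplementary Materials

### S1. Proof of Lemma 1

For a Lipschitz map $H$ and a continuous function $\phi$ whose support avoids $H(\partial Q)$, the degree formula states that

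$$\int_Q\phi(H)\det\nabla H\,dz=\int\phi(x)\deg(H,Q,x)\,dx$$

(Fonseca and Gangbo, 1995, Chapter 5). Every convex combination of $H$ and the identity satisfies the boundary inequalities, and so maps $\partial Q$ outside $[-1/4,1/4]^d$. By homotopy invariance, the degree equals one on that cube. Apply the formula to $\phi(x)=\psi(x)\{bx_1+\varphi(x_{-1})\}$. The first term integrates to $b$. The second integrates to zero because $\psi$ is odd in $x_1$. ∎

### S2. Proof of Theorem 1

*Smoothing bias.* Let $P_r$ denote convolution with $r^{-d}K_0(\cdot/r)$. On $\mathcal Z_0$, put $F_r(z)=\int K(u)F(z-ru)\,du$. Then $F-F_r=(I-P_r)^2F$. Taylor's theorem gives

$$|F-F_r|\le Cr^s,\qquad|\nabla F-\nabla F_r|\le Cr^{s-1}\quad\text{almost everywhere}.$$

By Assumption 1(b,c), $\pm F_k\ge3/8$ when $\pm z_k\ge1-1/(8L)$. Hence $a:=a_F$ is supported in the interior of $\mathcal Z_0$. For $r\le r_0$ with $r_0$ small, Lemma 1 applies to $F_r$ on $\mathcal Z_0$. Write $a_r=a_{F_r}$ and $\nu(x)=\beta x_1+g(x_{-1})$. Then

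$$\int\mu a_r-\beta=\int a_r\{\nu(F)-\nu(F_r)\}. \tag{5}$$

For $s=1$, this is $O(r)$. For $s>1$, we have $a_r-a=O(r^{s-1})$ and

$$\nu(F)-\nu(F_r)=\nabla\nu(F)^T(F-F_r)+O(r^{s\min(s,2)}).$$

Since $s\min(s,2)\ge2s-1$, Eq. (5) equals $\int\Theta^T(I-P_r)^2F+O(r^{2s-1})$, where $\Theta=a\nabla\nu(F)$. Extended by zero, $\Theta$ has bounded $C^{s-1}$ norm. As $K_0$ is even,

$$\int\Theta^T(I-P_r)^2F=\int\{(I-P_r)\Theta\}^T(I-P_r)F=O(r^{s-1}r^s).$$

Thus Eq. (5) is $O(r^{2s-1})$ for every $s\ge1$.

*Validation error.* Fix $z\in\mathcal Z_0$. The vector $\hat F$ is unbiased for $F_r(z)$, with mean squared error at most $Cr^{2s}$. Each row of $\hat D$ is unbiased for the corresponding row of $\nabla F_r(z)$, with mean squared error at most $Cr^{2s-2}$. These $d+1$ vectors are independent. Multilinearity of the determinant and a second-order expansion of $\psi$ give

$$E\hat a_r(z)=E\psi(\hat F)\cdot\det\nabla F_r(z)=a_r(z)+O(r^{2s}).$$

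Replacing the rows one at a time, and using Hadamard's inequality and independence, also gives

$$E\{\hat a_r(z)-a(z)\}^2\le Cr^{2s-2}\quad\text{for almost every }z. \tag{6}$$

*Combining levels.* The number of subjects is at most $\sum_j2(d+1)m_jr_j^{-2s}\le n$. For large $n$, $r_J\asymp n^{-1/(4s)}$ and $1\le m_j\le n\le N$. The expectation of Eq. (4) telescopes:

$$E\hat\beta=\int\mu\,E\hat a_{r_J}=\beta+O(r_J^{2s-1}).$$

Within each level the summands are independent, and by Eq. (6) their second moments are at most $Cr_j^{2s-2}$. Minkowski's inequality yields

$$\operatorname{sd}(\hat\beta)\le C\sum_{j=0}^J\frac{r_j^{s-1}}{\sqrt{m_j}}\le\frac{C}{\sqrt n\,r_J}\sum_{j=0}^J2^{-(J-j)/2}\le\frac C{\sqrt n\,r_J}.$$

The bias and standard deviation are both $O(n^{-1/2+1/(4s)})$. ∎

### S3. Proof of the Upper Bounds in Theorem 3

We construct an unlinked one-wave design with risk at most $C(n^{-1/2}\log n+\Delta)$. Taking the better of this design and that of Theorem 1 gives the bound on $R_L$.

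*Potential measurements.* For $j\ge0$, let $\Gamma_j=2^{-j}\mathbb Z^d\cap\mathcal Z$. To every pair $(j,v)$ with $v\in\Gamma_j$, attach an independent batch of $2d+1$ groups of $4^j$ subjects at $v$. Only some of these batches will be collected.

Let $\hat F_j(v)$ be the coordinatewise median of the group means (Nemirovsky and Yudin, 1983). At boundary nodes, clip it to satisfy Assumption 1(c), which cannot increase its error. By Chebyshev's inequality, a coordinate has error above $t2^{-j}$ with probability at most $2^{2d+1}(M/t^2)^{d+1}$. Hence $\hat F_j(v)-F(v)$ has $L^{2d}$ norm at most $C2^{-j}$. Extend $\hat F_j$ to $\mathcal Z$ by multilinear interpolation, and write $A_j=a_{\hat F_j}$.

*Local corrections.* For $j\ge1$, the map $\hat F_{j-1}$ is also multilinear on the cells of $\Gamma_j$. Transform it into $\hat F_j$ by replacing its values at the nodes of $\Gamma_j$ one at a time, in a fixed order.

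Every intermediate map $H$ satisfies Assumption 1(c). Its nodal values are within $C2^{-j}$ of $F$ in $L^{2d}$. Since $F$ is Lipschitz, $E|\nabla H(z)|^{2d}\le C$, and therefore $Ea_H(z)^2\le C$. In particular, Lemma 1 and the Cauchy–Schwarz inequality give

$$E\Big|\int\mu A_J-\beta\Big|\le C\int E\big(|A_J|\,|\hat F_J-F|\big)\le C2^{-J}. \tag{7}$$

Let $w_{j,v}$ be the change in $a_H$ when the value at $v$ is replaced. It is supported in $v+[-2^{-j},2^{-j}]^d$, and $\sum_vw_{j,v}=A_j-A_{j-1}$. Lemma 1, with $b=0$ and $\varphi=1$, shows that $\int w_{j,v}=0$. We may therefore subtract $\mu(v)$ from $\mu$ when integrating against $w_{j,v}$. Since $\mu$ is Lipschitz,

$$E\int w_{j,v}^2\le C2^{-jd},\qquad E\Big(\int\mu w_{j,v}\Big)^2\le C2^{-j(2d+2)}. \tag{8}$$

Computing $w_{j,v}$ requires at most $3^d$ batches from each of two levels. This is at most $C_04^j$ subjects, where $C_0=2(2d+1)3^d$.

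*Design and estimator.* Let $J\ge1$ be the largest integer with $4^J\le n/(4C_0)$ and $2^J\le2/\Delta$. For $1\le j\le J$, put

$$m_j=\big\lfloor n(J^{-1}+2^{j-J})4^{-j}/(4C_0)\big\rfloor\ge1.$$

Draw $m_j$ nodes $v_{jt}$ independently and uniformly from $\Gamma_j$. Define

$$\hat A=A_0+\sum_{j=1}^J\frac{|\Gamma_j|}{m_j}\sum_{t=1}^{m_j}w_{j,v_{jt}},\qquad\tilde\beta=\frac1N\sum_{i=1}^N\frac{Y_i\hat A(Z_i)}{f(Z_i)}.$$

This requires at most $C_0/2+3n/4\le n$ subjects, all at locations chosen in advance.

Given all potential measurements, $\hat A$ has mean $A_J$ and its levels are independent. By Eq. (8) and $|\Gamma_j|\le3^d2^{jd}$,

$$E\Big\{\int\mu(\hat A-A_J)\Big\}^2\le C\sum_j\frac{4^{-j}}{m_j}\le\frac{CJ^2}n,$$

$$E\int\hat A^2\le C+C\sum_j\frac{2^{jd}}{m_j}\le C+\frac{C2^{J(d+2)}}n.$$

Given $\hat A$, the estimator has mean $\int\mu\hat A$ and variance at most $CN^{-1}\int\hat A^2$. Combining these bounds with Eq. (7),

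$$E|\tilde\beta-\beta|\le C\Big\{2^{-J}+\frac J{\sqrt n}+\frac1{\sqrt N}+\Big(\frac{2^{J(d+2)}}{nN}\Big)^{1/2}\Big\}.$$

Because $nN=\Delta^{-(d+4)}$ and $N\ge n$, the choice of $J$ makes this at most $C(n^{-1/2}\log n+\Delta)$. ∎

### S4. Proof of the Lower Bounds in Theorems 2 and 3

**Step 1: a local random field.** We use two constructions. Case A applies to every $s\ge1$ and has lattice dimension $k=p$. Case B applies to $s=1$ and has $k=d$.

Assign distinct odd primes to the $2^k$ classes of $\mathbb Z^k$ modulo 2, and let $q$ be their product. For $v\in\mathbb Z^k$, let $q_v$ be the prime of its class. Let the $\omega_v$ be independent and uniform on $\{0,\dots,q_v-1\}$, and put $\theta_v=2\pi\omega_v/q_v$. Fix a smooth function $\chi$ equal to one on $[-1/2,1/2]^k$ and supported in $(-3/4,3/4)^k$.

Let $r>0$ be small, $u=z/r$, and $e_1=(1,0,\dots,0)\in\mathbb R^p$. Define a point $y\in\mathbb R^p$, a function $G$ on $\mathbb R^p$, and a set of lattice points $B(z)$ as follows.

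- Case A: $y=u_{-1}$, $G(x)=\sum_v\chi(x-v)\cos(x_1+\theta_v)$, and $B(z)=\{v:\|u_{-1}-v\|_\infty<1\}$.
- Case B: $y=u_{-1}+e_1\sum_v\chi(u/\Lambda-v)\theta_v$, $G(x)=\cos x_1$, and $B(z)=\{v:\|u/\Lambda-v\|_\infty<1\}$, for a large constant $\Lambda$.

We keep only the $O(r^{-k})$ points $v$ that belong to some $B(z)$. The members of each $B(z)$ have distinct primes, and at least one has a cutoff factor equal to one at $z$.

Put $\zeta=\partial_1G(y)$, and let $E_\omega$ denote the average over $\omega$. Since $q_v\ge3$, both $e^{i\theta_v}$ and $e^{2i\theta_v}$ have mean zero. In either case, therefore,

$$E_\omega G(y)=0,\qquad E_\omega\zeta^2\ge1/2.$$

With $\delta=r^{s-1}\le1$, define

$$\Phi(u,t)=\delta^{-1}E_\omega G(y+\delta t\zeta e_1)=\int_0^tE_\omega\{\zeta\,\partial_1G(y+\delta t'\zeta e_1)\}\,dt'.$$

Its derivatives of each order are bounded uniformly in $r$, for $|t|\le1$. Also $\Phi(u,0)=0$ and $\partial_t\Phi(u,0)\ge1/2$. By the implicit function theorem, $\Phi(u,t)=b$ has a smooth solution $t(u,b)$ for all $b$ in a fixed neighborhood of zero. It has uniformly bounded derivatives and satisfies $t(u,0)=0$.

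For small constants $\kappa,\alpha>0$, set

$$h(z)=r\{y+\delta\,t(u,-\kappa z_1)\zeta e_1\},\qquad\gamma(x)=\alpha r^sG(x/r),\qquad\eta=\alpha\kappa r^{2s-1}.$$

The definition of $t$ ensures that

$$D(z,\omega):=\gamma(h(z))+\eta z_1\quad\text{satisfies}\quad E_\omega D(z,\omega)=0. \tag{9}$$

For small $\kappa$, $|\delta t\zeta|\le1/4$. Hence $h(z)$ and $D(z,\omega)$ depend on $\omega$ only through $\omega_{B(z)}$.

A function $r^s\Psi(z/r)$ has $C^s$ norm bounded by a constant times the largest derivative of $\Psi$ of order $0,\dots,\lceil s\rceil$. It follows that $\gamma$ and $D$ have $C^s$ norm $O(\alpha)$. The map $h-z_{-1}$ has $C^s$ norm $O(\kappa)$, with an additional $O(\Lambda^{-1}+r)$ in Case B. All three have sup norm $O(r^s)$.

**Step 2: matching the outcome regressions.** Let $T$ be the operator on functions of $\omega$ that adds one to every $\omega_v$ modulo $q_v$. This shift preserves the law of $\omega$. By the Chinese remainder theorem, $q$ successive shifts visit every value of $\omega_{B(z)}$ equally often. Eq. (9) thus implies $\sum_{j=0}^{q-1}T^jD=0$.

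Put $\varrho=(1-\eta)/(1+\eta)$ and

$$A=-\frac1{1+\eta}\sum_{j\ge0}\varrho^jT^j(D+TD)=-\frac{1-\varrho}{1+\eta}\sum_{j\ge0}\varrho^j\sum_{i=0}^jT^i(D+TD).$$

Each inner sum reduces to at most $2q$ shifts of $D$. Hence $A$ has $C^s$ norm $O(\alpha)$ and sup norm $O(r^s)$, and $A(z,\omega)$ depends only on $\omega_{B(z)}$. The first expression for $A$ gives

$$(1+\eta)A+D=(1-\eta)TA-TD. \tag{10}$$

For $\sigma\in\{-1,1\}$, define

$$l=z_1+A,\qquad\beta_\sigma=1+\sigma\eta,\qquad g_\sigma=\sigma\gamma.$$

The outcome regression is then $\mu_\sigma=z_1+(1+\sigma\eta)A+\sigma D$. By Eq. (10), $\mu_+=T\mu_-$. Thus the entire random function $\mu_\sigma$ has the same law for both signs, while $F=(l,h)$ does not involve $\sigma$.

Choose $\Lambda$ large, then $\kappa$ and $\alpha$ small. For all sufficiently small $r$, every $(\sigma,\omega)$ satisfies Assumption 1(b,c) and $|\beta_\sigma|\le2$.

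**Step 3: the observations.** Given $Z=z$, draw the coordinates of $X$ independently. Let $X_1\in\{-2,2\}$ have mean $l(z)$. Let $X_2\in\{-3,0,3\}$ have probabilities

$$P(X_2=\pm3)=\frac13\pm\frac{h_1}6+\frac{\gamma(h)}2,\qquad P(X_2=0)=\frac13-\gamma(h).$$

Let all remaining exposures equal their surrogates. Put $g^*_\sigma(X_{-1})=\sigma(X_2^2/9-2/3)$. Then $E(X\mid Z)=F(Z)$ and $E(g_\sigma^*\mid Z)=g_\sigma(h(Z))$.

Given $(X,Z)$, let $Y\in\{-3,3\}$ have mean $\beta_\sigma X_1+g_\sigma^*(X_{-1})$, which lies in $(-3,3)$ for small $r$. Assumption 1 now holds.

For small $r$, the probabilities for $(X_1,X_2)$ are bounded away from zero and vary by $O(r^s)$ with $\omega$. At any fixed $z$, the Kullback–Leibler divergence between two such laws is at most $Cr^{2s}$. Similarly, $P(Y=3\mid Z=z)=1/2+\mu_\sigma(z)/6$ lies in $[1/4,3/4]$. It depends on $\omega$ only through $\omega_{B(z)}$ and varies by $O(r^s)$.

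**Step 4: information about the sign.** Draw $\sigma$ uniformly and independently of $\omega$. Condition on $Z_1,\dots,Z_N$. Write $\mathbf Y$ for the MS outcomes and $V$ for the complete validation record, including randomization.

Each design point is conditionally independent of $\omega$ given the past. The chain rule and Step 3 therefore give

$$I(V;\omega)\le Cnr^{2s}. \tag{11}$$

By Step 2, $\sigma$ is independent of $\mathbf Y$. Since the design does not use outcomes, $\sigma$ is also independent of $(\omega,V)$. Hence

$$I(\sigma;\mathbf Y,V)=I(\sigma;V\mid\mathbf Y)\le I(\sigma,\mathbf Y;V)=I(\mathbf Y;V\mid\sigma). \tag{12}$$

We bound the last term by comparison with erasure channels, as in Samorodnitsky (2016) and Polyanskiy and Wu (2017). Fix $\sigma$ and write $B_i=B(Z_i)$.

Two laws $P,P'$ for $\omega_{B_i}$ induce success probabilities for $Y_i$ that differ by at most $Cr^s\operatorname{TV}(P,P')$. These probabilities lie in $[1/4,3/4]$. By Pinsker's inequality, the divergence between the two laws of $Y_i$ is at most $\tau\operatorname{KL}(P\|P')$, where $\tau=Cr^{2s}\le1$. Consequently,

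$$I(V;Y_i\mid W)\le\tau I(V;\omega_{B_i}\mid W)$$

whenever $Y_i$ is independent of $(V,W)$ given $\omega_{B_i}$.

The right side is exactly the information supplied by revealing $\omega_{B_i}$ with probability $\tau$, using an independent coin. Replace the $Y_i$ by these observations one at a time, taking $W$ to be all the other observations. This cannot decrease the information about $V$. Thus

$$I(V;\mathbf Y)\le I(V;\omega_S\mid S),$$

where $S$ is the union of the revealed sets $B_i$, and is independent of $(\omega,V)$.

Order the lattice points and put $J_v=I(V;\omega_v\mid\omega_{<v})$, so that $\sum_vJ_v=I(V;\omega)$. The $\omega_v$ are independent, and conditioning reduces entropy. For each fixed $S$, therefore, $I(V;\omega_S)\le\sum_{v\in S}J_v$. This is the usual proof of Shearer's inequality (Chung et al., 1986).

Let $N_v=\#\{i:v\in B_i\}$. Since $P(v\in S)\le\tau N_v$, Eq. (12) is at most $\tau\sum_vN_vJ_v$.

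Now average over the MS surrogates. Each $N_v$ is binomial with mean at most $CNr^k$. For an unlinked design, $J_v$ does not depend on these surrogates. Using Eq. (11), we obtain

$$I(\sigma;\text{all data})\le\begin{cases}CnNr^{k+4s},&\text{unlinked designs},\\ Cnr^{4s}\,E\max_vN_v,&\text{linked designs}.\end{cases} \tag{13}$$

If Eq. (13) is at most $1/8$, Pinsker's inequality shows that the two mixture laws have total variation distance at most $1/2$. Their values of $\beta$ differ by $2\eta$. Every estimator then has average absolute error at least $\eta/2\asymp r^{2s-1}$.

**Step 5: choosing the scale.** For unlinked designs, take $r=c_1(nN)^{-1/(k+4s)}$ with $c_1$ small. Case A proves Theorem 2(ii), and Case B gives $R_U\ge c\Delta$.

For linked designs, the binomial moment generating function and Jensen's inequality give, for every $b>0$,

$$E\max_vN_v\le\frac{\log(Cr^{-k})+CNr^k(e^b-1)}b. \tag{14}$$

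If $N\le n^{k/(4s)-\varepsilon}$, take $r=c_1n^{-1/(4s)}$ and $b=\varepsilon\log n$. Then Eq. (14) is at most $C\log(e/c_1)$, and Eq. (13) is at most $1/8$ for small $c_1$. With Theorem 1, Case A proves Theorem 2(i). Case B proves the assertion $R_L\asymp n^{-1/4}$ in Theorem 3.

For arbitrary $N$ in Case B, take $b=1$. Eq. (13) is then at most $Cnr^4\{\log(1/r)+Nr^d\}$. This is at most $1/8$ for $r=c_1\min\{(n\log n)^{-1/4},\Delta\}$ and small $c_1$.

It remains to prove the $n^{-1/2}$ term in Theorem 3. Take $g^*=0$, $X_{-1}=Z_{-1}$, and $X_1\in\{-2,2\}$ with conditional mean $z_1/\beta$. Let $Y\in\{-3,3\}$ have conditional mean $\beta X_1$. The MS law is the same for $\beta=1$ and $\beta=1+c_1n^{-1/2}$. Under any design, the validation records contribute divergence at most $Cc_1^2$. For small $c_1$, the same two-point argument gives risk at least $cn^{-1/2}$. ∎
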